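# Universal Elementary Closures for 0,1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols and Li sorted eighteen families of cuts into ten elementary closures and ordered them by inclusion. We ask which polytopes each closure can produce. Call a closure *universal* if every polytope in the unit cube whose inequalities are listed by a nondeterministic Boolean circuit is an affine image of this closure of some auxiliary pure 0,1 program, of size polynomial in that of the circuit. We show that exactly seven of the ten closures are universal: the Chvátal closure, the split closure, and five closures read from simplex tableaux, among them the strengthened lift-and-project closure. It follows that optimization over each of these five is strongly NP-hard, which settles a question of Cornuéjols and Li. It also follows that, in general, none of the seven has a linear or semidefinite extended formulation of polynomial size.

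**Key Words:** Integer programming, elementary closure, Gomory cut, universality, extended formulation.

## 1 Introduction

Cornuéjols and Li [10] compared the classical families of cuts by applying all of them to the same 0,1 program. Five of their ten closures are obtained by listing bases and applying a formula to each tableau row. One might expect these five to be simpler objects than the split closure, which draws on all split disjunctions. To test this, we let the program vary. Which polytopes are affine images of a given closure of a program of polynomial size?

We show that the answer is the same for the five tableau closures, the Chvátal closure and the split closure. Within the unit cube, they produce exactly the polytopes whose inequalities have short certificates. In particular, the split closure of any pure 0,1 program is an affine image of the closure of a polynomially larger program under Gomory's fractional cuts from feasible bases. The same holds for intersection cuts from feasible bases. The remaining three closures, those of lift-and-project, Sherali-Adams and Lovász-Schrijver, are not universal.

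Optimization is known to be NP-hard over the $\{0,\frac12\}$-closure [6], the Chvátal closure [14] and the split closure [7]. For versions in the unit cube and for emptiness, see [5, 9, 19, 21]. These results do not carry over to weaker closures. The complexity of the five tableau closures was left open in [10], and Bonami [4] raised the question again for the strengthened lift-and-project closure. We show that all five are strongly NP-hard. Thus difficulty alternates along the chain formed by the linear relaxation, intersection cuts from feasible bases, lift-and-project cuts and strengthened lift-and-project cuts.

Universality theorems are known for transportation polytopes [13] and for faces of the correlation polytope [15, 22]. The latter concern polytopes whose *vertices* have short certificates, and ours is a counterpart for inequalities. We use the connection between $\{0,\frac12\}$-cuts and binary codes due to Caprara and Fischetti [6]. We also exploit the fact that a tableau closure need not commute with taking faces, which Cornuéjols and Patil [11] observed for fractional cuts.

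The programs that represent a polytope are auxiliary. They have additional variables and degenerate bases, and their 0,1 solutions, if any, need not correspond to the integer points of the polytope. The hardness of optimization holds also for programs with a known 0,1 solution.

## 2 Closures and Circuit Descriptions

Let $P=\{x\in R^n \mid Ax\le b\}$ be a polytope given by an integral system with $m$ rows. An equation is written as two rows. We call $P$ a *pure 0,1 program* if its rows include $0\le x\le 1$. Let $P_I$ be its set of integer points, and let $s_i=b_i-a_ix$ be the slack of row $i$. All closures are intersected with $P$. We write $w(X)$ for $\sum_{e\in X}w_e$.

A *basis* is specified by a set $N$ of $n$ linearly independent rows, whose slacks are nonbasic. Its cone is $C_N=\{x\mid s_i\ge0,\ i\in N\}$. The basis is *feasible* if the apex of $C_N$ lies in $P$. Linearly independent rows that are tight at a common point of $P$ belong to a feasible basis: extend them at a vertex of the face that they define.

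### 2.1 Gomory cuts and $P_{FBF}$, $P_{FB}$, $P_{MIBF}$, $P_{MIB}$

Consider a tableau row $z+\sum_{i\in N}\bar a_is_i=\bar a_0$, and let $f_i$ be the fractional part of $\bar a_i$. The *fractional cut* is $\sum f_is_i\ge f_0$. For $f_0>0$, the *mixed integer cut* is $\sum c_is_i\ge1$, where

$$c_i=\min\Big\{\frac{f_i}{f_0},\frac{1-f_i}{1-f_0}\Big\}\quad\text{or}\quad c_i=\max\Big\{\frac{\bar a_i}{f_0},\frac{-\bar a_i}{1-f_0}\Big\}$$

according as $s_i$ is treated as integer or continuous. A nonbasic variable $x_j$ is treated as integer. The other slacks are continuous in [10], but may also be treated as integer. Our results hold under both conventions.

The closures of these two families are $P_{FB}$ and $P_{MIB}$ when all bases are used, and $P_{FBF}$ and $P_{MIBF}$ when only feasible bases are used. With continuous slacks, $P_{MIB}$ is the strengthened lift-and-project closure [3].

### 2.2 Split cuts, intersection cuts and $P_D$, $P_{IBF}$

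For $(\pi,\pi_0)\in Z^{n+1}$, let $P(\pi,\pi_0)$ be the convex hull of the points of $P$ with $\pi x\le\pi_0$ or $\pi x\ge\pi_0+1$. The split closure $P_D$ is the intersection of these sets.

Given a basis, write $\pi x-\pi_0=f+\sum_{i\in N}u_is_i$. If $f\notin(0,1)$, then $C_N(\pi,\pi_0)=C_N$. Otherwise $C_N(\pi,\pi_0)$ is obtained by adding to $C_N$ the intersection cut [2]

$$\sum_{i\in N}\max\Big\{\frac{u_i}{1-f},\frac{-u_i}{f}\Big\}\,s_i\ge1. \tag{$*$}$$

Andersen, Cornuéjols and Li [1] proved that $P(\pi,\pi_0)=\bigcap_N C_N(\pi,\pi_0)$, where $N$ ranges over all bases, feasible or not.

The closure $P_{IBF}$ is the intersection of the sets $C_N(\pi,\pi_0)$ with $N$ feasible and $\pi$ a unit vector.

### 2.3 Chvátal cuts and $P_C$, $P_{1/2}$

The Chvátal closure $P_C$ is defined by the cuts $uAx\le\lfloor ub\rfloor$ with $u\ge0$ and $uA$ integral. Suppose that $\sum_{i\in S}s_i$, as a function of $x$, has even coefficients and an odd constant term. Then $\sum_{i\in S}s_i\ge1$ is a $\{0,\frac12\}$*-cut*. These cuts define $P_{1/2}$.

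We say that the six closures $FBF$, $FB$, $C$, $MIBF$, $MIB$ and $D$ are of *Gomory type*. They satisfy

$$P_D\subseteq P_C\subseteq P_{FB}\subseteq P_{FBF}\qquad\text{and}\qquad P_D\subseteq P_{MIB}\subseteq P_{MIBF}.$$

These six and $IBF$ are *the seven closures*. The other three closures in [10] are $P_{L\&P}$, $P_{SA}$ and $P_{LS}$. By definition, they are projections of sets given by linear or semidefinite constraints of polynomial size.

### 2.4 Circuit descriptions and $K(\Gamma)$

Let $\Gamma$ be a Boolean circuit with two inputs. The first is a vector $\alpha\in Z^{d+1}$, with each entry coded by a sign and $L$ bits. The second is a string called the witness. Say that $\Gamma$ *accepts* $\alpha$ if it outputs 1 for some witness. Define

$$K(\Gamma)=\Big\{y\in[0,1]^d \;\Big|\; \alpha_0+\sum_{i=1}^d\alpha_iy_i\ge0\ \text{ for every accepted }\alpha\Big\}.$$

A closure $F$ is *universal* if, for every $\Gamma$, the polytope $K(\Gamma)$ is an affine image of $P_F$ for some pure 0,1 program $P$ whose encoding length is polynomial in the size of $\Gamma$.

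## 3 Universality of the Elementary Closures

**Theorem 1.** *Let $F$ be one of the seven closures. Given $\Gamma$, one can compute in polynomial time a pure 0,1 program $P$ and rational affine maps $\varphi,\lambda$ such that $\varphi\circ\lambda$ is the identity and*

$$\varphi(P_F)=K(\Gamma),\qquad \lambda(K(\Gamma))\subseteq P_F .$$

*The entries of $A$ and $b$ are bounded by a polynomial in the size of $\Gamma$. The same $P,\varphi,\lambda$ serve for all six closures of Gomory type.*

Thus $K(\Gamma)$ is both a projection and a section of $P_F$. The converse also holds.

**Theorem 2.** *Let $F$ be one of the seven closures. Given a pure 0,1 program $P$ and a rational affine map $\varphi$ with $\varphi(P_F)\subseteq[0,1]^d$, one can compute in polynomial time a circuit $\Gamma$ with $K(\Gamma)=\varphi(P_F)$.*

Together, the theorems show that each of the seven closures can represent each of the others with polynomial overhead.

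We first put $K(\Gamma)$ into a normal form in (1). Steps (2) to (5) prove Theorem 1 for the closures of Gomory type, and (6) proves it for $IBF$. Theorem 2 is proved in (7). All constructions take polynomial time.

**(1) $K(\Gamma)$ is affinely isomorphic to**

$$K^*=\{r\in R^J_+\mid r(J)\le2,\ \ r(S)\ge1\ \text{for all }S\in\mathcal S\},$$

**where $\mathcal S$ is given by the 3-colorings of a graph:**

More precisely, we construct a connected 3-colorable graph $H$. It contains a triangle $o,v_+,v_-$ and further distinct nodes $v_j$, $j\in J$, all adjacent to $o$. The family $\mathcal S$ consists of the sets

$$S(c)=\{j\in J\mid c(v_j)=c(v_+)\}$$

for the proper 3-colorings $c$ of $H$. Every point of $K^*$ will satisfy $r(J)=2$.

Add the bounds $1-y_i\ge0$ to the accepted inequalities, and put $y_0=d-\sum_{i\ge1}y_i$. Each inequality becomes $\sum_{i=0}^d\beta_iy_i\ge0$, with $\beta_0=\alpha_0$ and $\beta_i=\alpha_0+d\alpha_i$. Let $\ell$ be least with $2^\ell\ge(d+1)2^L$, so that $|\beta_i|<2^\ell$. On the index set $G=\{0,\dots,d\}\times\{0,\dots,\ell\}$, define

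$$\rho_{i0}=\frac{y_i}{d\,2^\ell},\qquad \rho_{ik}=2^{k-1}\rho_{i0}\quad(1\le k\le\ell).$$

This maps the simplex $y_0,\dots,y_d\ge0$ bijectively onto the set given by

$$\rho\ge0,\qquad \rho(G)=1,\qquad \rho_{ik}=\rho_{i0}+\dots+\rho_{i,k-1}\quad(k\ge1).$$

Each of the last equations is a pair of inequalities of the form $\rho(X)\ge\rho(Y)$. Every accepted inequality takes this form too, by expanding each $|\beta_i|$ in binary. Collect all these pairs $(X,Y)$, together with $(\emptyset,\emptyset)$, $(G,G)$ and $(\{g\},\{g\})$ for $g\in G$.

Let $J=G\cup G'$, where $G'$ is a disjoint copy of $G$, and write $r=(\rho,\rho')$. Let $\mathcal S$ consist of the sets $X\cup(G\setminus Y)'$. Since $G,G'\in\mathcal S$, every point of $K^*$ has $\rho(G)=\rho'(G')=1$. The singleton pairs then give $\rho\ge\rho'$, and hence $\rho=\rho'$. The remaining constraints say that $\rho(X)\ge\rho(Y)$. So $y\mapsto(\rho,\rho)$ maps $K(\Gamma)$ onto $K^*$, with inverse $y_i=d\sum_k\rho_{ik}$.

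A nondeterministic circuit of polynomial size recognizes the incidence vectors of the sets in $\mathcal S$. Write it as a 3-CNF formula with auxiliary variables, and apply the standard reduction to 3-coloring [16]. In that reduction, each variable is a node adjacent to $o$, and it is true when it has the color of $v_+$. An assignment extends to a proper coloring exactly when it satisfies the formula. This gives $H$.

**(2) There is a polytope $T$, with general integer variables, such that $T_{1/2}$ maps into $K^*$ and every point of $K^*$ lifts to $T_D$:**

Let $H$ have $h$ edges, and use the integers modulo 3 as colors. Let $W$ be the set of pairs consisting of an edge and a coloring of its ends with two different colors. There are six elements of $W$ on each edge. Call $X\subseteq W\cup J$ *consistent* if the following hold.

(a) For each node $v$ and each color, the number of elements of $X$ on an edge at $v$ that give $v$ this color has the same parity for all edges at $v$.

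(b) An index $j$ belongs to $X$ exactly when $X$ has an odd number of elements, on the edges $ov_j$ and $ov_-$ together, in which the other end has the color of $o$ plus 1.

The consistent sets form a vector space over $GF(2)$. By (a) and connectivity, the number of elements of $X$ on an edge has the same parity $\varepsilon(X)$ for all edges. The function $\varepsilon$ is linear. The set $W$ is consistent, with $\varepsilon(W)=0$.

A proper coloring $c$ gives a consistent set $X(c)$ with $\varepsilon=1$. It has one element on each edge, and its part in $J$ is $S(c)$. Conversely, by (a) and (b), every consistent set with exactly one element on each edge is some $X(c)$.

Take $h+1$ disjoint copies $W^k\cup J^k$ of $W\cup J$, and put $W^*=\bigcup_kW^k$ and $J^*=\bigcup_kJ^k$. Compute a basis $X_1,X_2,\dots$ of the space of consistent sets, and let $X_i^k$ be the $k$-th copy of $X_i$. The polytope $T$ has variables $w_e$ for $e\in W^*\cup J^*$, variables $z_i^k$, and constraints

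$$w\ge0,\qquad w(W^*)\le6h,\qquad w(J^*)\le2,\qquad w(X_i^k)-2z_i^k=\varepsilon(X_i).$$

All variables lie in $[-6h,6h]$. Map a point of $T$ to the vector $r$ in which $r_j$ is the sum of $w$ over the copies of $j$.

*The image of $T_{1/2}$ lies in $K^*$.* Fix a proper coloring $c$ and a copy $k$. Write $X(c)$ as a sum of basis elements. The corresponding equations, together with the rows $w_e\ge0$ for $e\in X(c)^k$, give the $\{0,\frac12\}$-cut $w(X(c)^k)\ge1$.

Now permute the three colors in all six ways. This preserves $S(c)$ and uses each element of $W^k$ exactly once. Averaging the six cuts gives $w(W^k)/6+w(S(c)^k)\ge1$. Summing over $k$ gives $h+r(S(c))\ge h+1$, as required.

*Every $r\in K^*$ lifts to $T_D$.* Let $\bar w$ equal $1/(h+1)$ on $W^*$ and $r_j/(h+1)$ on the copies of $j$. Define $\bar z$ by the equations. Then $(\bar w,\bar z)\in T$.

Call $X\subseteq W^*\cup J^*$ a *parity set* if its $h+1$ parts are consistent and their values of $\varepsilon$ have an odd sum. If $X$ is a parity set, so is $X\triangle W^*$. We claim that

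$$\bar w(X)\ge1\quad\text{and}\quad\bar w(X\triangle J^*)\ge1\qquad\text{for every parity set }X. \tag{$**$}$$

This is clear if $|X\cap W^*|\ge h+1$. Otherwise, recall that some part of $X$ has an odd number of elements on every edge. That part must be some $X(c)$, and the other parts are empty by (b). Hence $\bar w(X)=(h+r(S(c)))/(h+1)\ge1$. The set $X\triangle J^*$ contains the same $h$ elements of $W^*$ and a whole copy of $J$, so its weight is at least $(h+2)/(h+1)$. This proves $(**)$.

By [1], it remains to check the cut $(*)$ for each split and each basis. A basis contains one row of each equation, since $z_i^k$ occurs nowhere else. Its other rows define a vertex of the product of two simplices in which $w$ lies. All coordinates of $w$ are even at that vertex.

Eliminating $z$ by the equations gives

$$2(\pi\cdot(w,z)-\pi_0)=\nu w-\eta,$$

with $\nu$ and $\eta$ integral. If $\eta$ is odd, the odd entries of $\nu$ form a parity set $X$. At the apex, $\nu w$ is even. So a cut arises only if $\eta$ is odd and $f=1/2$.

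To express $\nu w$ in the nonbasic slacks, we eliminate at most one coordinate in each simplex. This replaces $\nu$ by a vector $\nu'$, obtained by subtracting one integer from all entries on $W^*$ and another from all entries on $J^*$. The left side of $(*)$ at $(\bar w,\bar z)$ is therefore at least $\sum_e|\nu'_e|\bar w_e$. The odd entries of $\nu'$ form one of the sets

$$X,\qquad X\triangle W^*,\qquad X\triangle J^*,\qquad X\triangle W^*\triangle J^*.$$

By $(**)$, the cut is satisfied.

**(3) Bounded integer variables can be replaced by 0,1 variables:**

Let $T\subseteq[-M,M]^n$ have an integral system in variables $z_1,\dots,z_n$, where $M$ is a positive integer. Put $U=4M+12$. Substitute

$$z_i=x_{i1}+\dots+x_{iU}-U/2,\qquad 0\le x_{ij}\le1,$$

and call the resulting pure 0,1 program $\hat T$. We call $x_{i1},\dots,x_{iU}$ a *block*. Let $\kappa(z)$ be the point with $x_{ij}=\frac12+z_i/U$.

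Every $\{0,\frac12\}$-cut of $T$ becomes one of $\hat T$. We claim also that $\kappa(T_D)\subseteq\hat T_D$. This needs proof, since binarization can strengthen split cuts [12]. Fix $z\in T_D$ and a split $(\pi,\pi_0)$ for $\hat T$. We may assume that $\pi_0<\pi\kappa(z)<\pi_0+1$.

Suppose first that some block contains four disjoint pairs of positions with $\pi$ unequal on each pair. In each pair, let $\delta$ be $+\frac14$ at the larger coefficient and $-\frac14$ at the smaller. Let $\delta$ be zero elsewhere. The coordinates of $\kappa(z)$ lie in $[\frac14,\frac34]$, so both points $\kappa(z)\pm\delta$ lie in $\hat T$. Since $\pi\delta\ge1$, both satisfy the disjunction.

Otherwise, in each block $i$, the vector $\pi$ has a constant value $\pi'_i$ outside a set $E_i$ of at most six positions. For a 0,1 vector $\omega$ on $\bigcup E_i$, define an affine map $\kappa_\omega$. It assigns $\omega$ to these positions, and assigns

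$$\frac{U/2+z_i-\omega(E_i)}{U-|E_i|}$$

to the other positions of block $i$. Since $U/2\ge M+6$, it maps $T$ into $\hat T$. Moreover, $\pi\kappa_\omega(z)$ equals $\pi'z$ plus an integer constant. The split thus pulls back to a split for $T$, and $\kappa_\omega(z)\in\hat T(\pi,\pi_0)$. Finally, $\kappa(z)$ is the mean of $\kappa_\omega(z)$ when each $\omega_{ij}$ is random with mean $\frac12+z_i/U$. This proves the claim.

**(4) For every pure 0,1 program $P$, there is a pure 0,1 program $Q$ such that**

$$P_D\times\{\zeta\}\subseteq Q_F\subseteq P_{1/2}\times\{\zeta\}$$

**for all $F$ of Gomory type, where $\zeta$ is a fixed 0,1 vector:**

The variables of $Q$ are $x,t,x_0,q_1,\dots,q_m$, all bounded by 0 and 1. Its other constraints are

$$\sigma_i:=b_it-a_ix-2q_i\ge0\quad(i=1,\dots,m),\qquad \sigma_0:=1-t-2x_0-2\sum_{i=1}^mq_i=0.$$

Let $\zeta$ be given by $t=1$, $x_0=0$, $q=0$. Since $P\times\{\zeta\}\subseteq Q$, we have $P_D\times\{\zeta\}\subseteq Q_D\subseteq Q_F$.

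For any $S\subseteq\{1,\dots,m\}$, declare the following to be nonbasic:

$$x_1,\dots,x_n,\quad t,\quad\sigma_0,\quad\sigma_i\ (i\in S),\quad q_i\ (i\notin S).$$

These $n+m+2$ functions vanish together only at the point with $x_0=\frac12$ and all other variables zero. This point is in $Q$, so we have a feasible basis. With $a(S)=\sum_{i\in S}a_i$, its row for $x_0$ is

$$x_0+\frac{1+b(S)}2\,t-\frac{a(S)}2\,x+\sum_{i\notin S}q_i+\frac12\sigma_0-\frac12\sum_{i\in S}\sigma_i=\frac12 .$$

All coefficients are half-integral, those of the slacks are $\pm\frac12$, and $f_0=\frac12$. Hence the fractional cut and the mixed integer cut coincide, under either convention for the slacks.

For $S=\emptyset$, the cut is $t+\sigma_0\ge1$. It forces $x_0=0$ and $q=0$, and then $t=1$. If $a(S)$ is even and $b(S)$ is odd, the cut is

$$\sigma_0+\sum_{i\in S}\sigma_i\ge1.$$

At $\zeta$, this is the $\{0,\frac12\}$-cut of $P$ given by $S$. So $Q_{FBF}$ and $Q_{MIBF}$ both lie in $P_{1/2}\times\{\zeta\}$. Every $Q_F$ lies in one of these two sets.

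**(5) Theorem 1 holds for the closures of Gomory type:**

Apply (3) to the polytope $T$ of (2), and apply (4) to $\hat T$. Let $\lambda$ be the composition of the lifts in (1) to (4), all of which are affine. Let $\varphi$ recover $w$ from the blocks, then $r$, and then $y$. The lifts send $K(\Gamma)$ into $\hat T_D\times\{\zeta\}\subseteq Q_F$. Conversely, $Q_F\subseteq\hat T_{1/2}\times\{\zeta\}$, and $\varphi$ sends this set into $K(\Gamma)$. All entries of the system for $Q$ are polynomially bounded.

**(6) Theorem 1 holds for $IBF$:**

Here the colorings are selected by the feasibility of a basis, and parity plays no role. Let $E$ be the set of pairs $(v,c)$ of a node of $H$ and a color, where $o,v_+,v_-$ may only receive the colors $0,1,2$ respectively. Let $E_v$ be the set of pairs with node $v$, and put $e_0=(o,0)$. Two pairs *clash* if they give the same color to adjacent nodes. Define

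$$\gamma_{e_0}(r)=2,\qquad\gamma_{(v_j,1)}(r)=r_j,\qquad\gamma_e(r)=0\ \text{ otherwise}.$$

Take variables $x_0,x_1\in[0,1]$, $r_j$ for $j\in J$, $p_e$ for $e\in E$, and $g_v$ for $v\ne o$. Write $g_o$ for $6x_0-3-\sum_{v\neq o}g_v$. The rows are

$$\begin{array}{lll}
\text{(i)}& r\ge0,\quad r(J)\le2,\\
\text{(ii)}& p_e-g_v\ge0,\quad p_e+g_v\ge0 &\text{for all } v \text{ and } e\in E_v,\\
\text{(iii)}& p_e+p_{e'}+p_{e_0}\ge1&\text{for clashing }e,e',\\
\text{(iv)}& p_e-\gamma_e(r)\le2x_1,\quad p_e-\gamma_e(r)\le2-2x_1&\text{for }e\in E.
\end{array}$$

Replace each variable other than $x_0,x_1$ by a block as in (3), with $M=3$. Call the resulting pure 0,1 program $P$. The substitution preserves linear independence of rows. All points specified below have coordinates in $[-3,3]$, and we identify them with their lifts under $\kappa$.

*Every point of $P_{IBF}$ has $r\in K^*$.* The two rows (iv) for $e$ are independent. They are tight at the point of $P$ with

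$$r=0,\qquad g=0,\qquad x_0=x_1=\tfrac12,\qquad p=\gamma(0)+\mathbf 1.$$

So they belong to a feasible basis. The disjunction on $x_1$ gives the cut $p_e\le\gamma_e(r)$.

Next, consider a proper coloring $c$, with colors named so that it is a subset $Y$ of $E$. The rows (ii) for $e\in Y$ are independent. They are tight at the point of $P$ with $r=0$, $g=0$, $x_0=x_1=\frac12$, and $p$ equal to 0 on $Y$ and 1 elsewhere. So they too belong to a feasible basis. They imply $|6x_0-3|\le p(Y)$, and the disjunction on $x_0$ gives the cut $p(Y)\ge3$. Combining the cuts, we obtain $2+r(S(c))\ge3$.

*Every $r\in K^*$ lifts to $P_{IBF}$.* Let $\bar x\in P$ be given by $r$, $p=\gamma(r)$, $g=0$ and $x_0=x_1=\frac12$. It suffices to show that, for each feasible basis $N$ and each variable, $\bar x$ is a convex combination of points of $C_N$ where this variable is 0 or 1.

For $x_1$, set $x_1$ to 0 or 1 and change nothing else. For a variable in a block, set it to 0 or 1 and adjust the rest of the block equally to preserve the sum. In both cases we stay in $P$.

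Consider $x_0$. Call $e$ *chosen* if both of its rows (ii) belong to $N$. By linear independence, each $E_v$ has at most one chosen element. We claim that there are numbers $\delta_v\ge0$ with sum 1 such that

- $\delta_o=0$ if $e_0$ is chosen;
- $\delta_v\le\gamma_e(r)$ if $v\ne o$ and $e\in E_v$ is chosen.

If some $E_v$ has no chosen element, put $\delta_v=1$ there. Otherwise, $p_e=0$ at the apex for all chosen $e$, including $e_0$. The apex satisfies (iii), so no two chosen elements clash. They form a proper coloring $c$, and the claim follows from $r(S(c))\ge1$.

Define two points $x^\pm$ by keeping $r$ and $x_1$, and setting

$$x_0=\tfrac12\pm\tfrac12,\qquad g_v=\pm\delta_v\ \ (v\neq o),\qquad p_e=\gamma_e(r)\pm\theta_e\delta_v\ \ (e\in E_v).$$

Here $\theta_e=1$ if $p_e-g_v\ge0$ is the only row (ii) for $e$ in $N$. It is $-1$ if $p_e+g_v\ge0$ is the only one, and 0 otherwise. These values give $g_o=\pm(2+\delta_o)$. The midpoint of $x^+$ and $x^-$ is $\bar x$. We check that both points lie in $C_N$.

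The rows (ii) of a chosen element hold by the choice of $\delta$. Any other row (ii) in $N$ has slack $\gamma_e(r)$ if $v\neq o$, and slack 0 or 4 if $v=o$. The left side of (iii) is at least $2-\sum_v\delta_v=1$ if $e_0\notin\{e,e'\}$, and at least $4-2\sum_v\delta_v=2$ otherwise. The rows (iv) hold because $\delta_v\le1$. The rows (i) and all bounds also hold. So $\bar x\in P_{IBF}$.

Composing with the isomorphism in (1) completes the proof of Theorem 1.

**(7) Theorem 2 holds:**

Each of the seven closures is defined by the rows of $P$ and a family of cuts, each of which can be verified and written down in polynomial time from a string of polynomial length. We call this string the *label* of the cut.

For the five tableau closures, the label is a basis and a basic variable. For $P_C$, it suffices to use multipliers $u\in[0,1)^m$ supported on a basis [8, Chapter 5]. The label is the basis and the vector $uA$.

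For $P_D$, the cuts $(*)$ suffice by [1]. If $|u_i|\ge1$, change $\pi x-\pi_0$ by an integer multiple of $s_i$ so that $|u_i|<1$ and the sign of $u_i$ is not reversed. This gives another split with the same $f$ and a cut at least as strong. Once all $|u_i|<1$, the split has polynomial encoding length. The label is the basis and this split.

Facet complexity and vertex complexity are polynomially related [23, Theorem 10.2]. Hence $\varphi(P_F)$ is defined by integral inequalities with $L$ bits per entry, for a polynomially bounded $L$ that can be computed in advance. By the theorems of Farkas and Carathéodory, an inequality is valid for $\varphi(P_F)$ exactly when its pullback under $\varphi$ is implied by at most $n+1$ rows and cuts. This includes the case $P_F=\emptyset$. The circuit $\Gamma$ takes the labels of these rows and cuts as its witness, and tests the implication by linear programming.

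## 4 Complexity of the Elementary Closures

We now return to the algorithmic question of [10], and then to the size of extended formulations.

**(8) For each of the seven closures of a pure 0,1 program, emptiness is strongly NP-complete and membership is strongly coNP-complete. Maximizing one variable over the closure is strongly NP-hard, even when the origin is a solution of the program:**

The labels in (7) certify emptiness and nonmembership. For hardness, take a Boolean formula and let $d=L=1$. Let $\Gamma$ accept only the inequality $-1\ge0$, with a satisfying assignment as the witness. Then $K(\Gamma)$ is empty if the formula is satisfiable, and is $[0,1]$ otherwise. Apply Theorem 1, and use the point $\lambda(0)$ for membership. Its coordinates have polynomially bounded numerators and denominators.

For the last assertion, we modify the programs so that the origin is a solution and the maximum of a variable $t$ over the closure is 0 or 1, according as $K(\Gamma)$ is empty or not.

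For the closures of Gomory type, relax $\sigma_0=0$ to $\sigma_0\ge0$ in (4). The same bases are feasible, and their cuts now give

$$x_0=0,\qquad q=0,\qquad \sum_{i\in S}(b_it-a_ix)\ge t.$$

So a point of the closure with $t>0$ has $x/t\in P_{1/2}$. The set $P_D\times\{\zeta\}$ lies in the closure as before.

For $IBF$, replace the system $Ax\le b$ of (6) by $Ax\le bt$, with bounds 0 and 1 on all variables. Adding $t\le1$ to the tight rows used in (6) gives the homogenized forms of the same cuts. So a point of the closure with $t>0$ has $r/t\in K^*$. Conversely, bases at the origin give no cuts, and every other vertex has $t=1$. At those vertices the argument for $\bar x$ in (6) applies unchanged, with $t=1$ throughout.

**(9) There is $\epsilon>0$ such that, for each of the seven closures, infinitely many pure 0,1 programs $P$ have no linear or semidefinite extended formulation of $P_F$ of size below $2^{\langle P\rangle^\epsilon}$, where $\langle P\rangle$ is the encoding length. The closures $L\&P$, $SA$ and $LS$ are not universal:**

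Consider

$$K_k=\Big\{y\in R^{\binom k2}\;\Big|\;1+\sum_{i<j}y_{ij}u_iu_j\ge0\ \text{ for all }u\in\{-1,1\}^k\Big\}.$$

Multiplying these inequalities by $1\pm u_iu_j$ and averaging over $u$ shows that $|y_{ij}|\le1$. After an affine change of coordinates, $K_k$ therefore has a circuit description of size polynomial in $k$.

Up to sign, $K_k$ is the polar of the cut polytope in $\pm1$ coordinates, so their slack matrices are transposes of each other. The positive semidefinite rank of this matrix is $2^{\Omega(k^{2/13})}$ [20]. This bounds from below the size of any semidefinite, and hence any linear, extended formulation of $K_k$ [17].

A formulation of $P_F$ is also a formulation of every affine image of $P_F$. Theorem 1 now gives the first assertion. The second follows because $P_{L\&P}$, $P_{SA}$ and $P_{LS}$ have formulations of polynomial size.

Although $P_{IBF}$ has no small formulation, it always contains a relaxation of $P_I$ that has one, namely $P_{L\&P}$. The other six closures differ in this respect. Cornuéjols and Li gave an example with $P_{LS}\not\subseteq P_{FBF}$. The next statement extends this to all semidefinite relaxations of polynomial size.

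**(10) There are pure 0,1 programs $Q^k$, of size polynomial in $k$, with the following property. If $F$ is of Gomory type, then convex sets lying between $\mathrm{conv}(Q^k_I)$ and $Q^k_F$ require semidefinite formulations of size superpolynomial in $k$:**

We use two known results. The first concerns parity equations on a $\Delta$-regular graph. There is a 0,1 variable on each edge, and each node prescribes the parity of the sum on its edges, with an odd total. Let $\psi$ be the number of violated equations minus 1, so that $\psi\ge0$. By Grigoriev [18], for a fixed $\Delta$ and suitable expanders, the least degree $\deg(\psi)$ of a representation of $\psi$ as a sum of squares on the cube is arbitrarily large.

The second is due to Lee, Raghavendra and Steurer [20]. Fix a nonnegative function $\psi$ on $\{0,1\}^h$. Consider the matrix with entries $\psi(x_S)$, indexed by the $h$-subsets $S$ of $\{1,\dots,k\}$ and by $x\in\{0,1\}^k$. Its positive semidefinite rank is $\Omega\big((k/\log k)^{(\deg(\psi)-2)/4}\big)$.

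Let $P$ have variables $x_1,\dots,x_k$ and, for each $\Delta$-subset $\tau$ of $\{1,\dots,k\}$, an equation

$$x(\tau)=y_\tau+2(z_{\tau1}+\dots+z_{\tau\Delta}),$$

with all variables bounded by 0 and 1. Every $x\in\{0,1\}^k$ extends to a 0,1 solution.

Identify the $h$ edges of the graph with a set $S$, so that each node becomes a set $\tau$. For each node, take one row of its equation. Take also $y_\tau\ge0$ if its prescribed parity is even, and $1-y_\tau\ge0$ if it is odd. Each edge has two ends and the total parity is odd, so these rows give a $\{0,\frac12\}$-cut. Its slack at a 0,1 solution is $\psi(x_S)$.

Let $Q^k$ be obtained from $P$ by (4). Then $Q^k_I$ contains $P_I\times\{\zeta\}$, and all these cuts are valid for $Q^k_F$. A semidefinite formulation of an intermediate set gives a positive semidefinite factorization of the above matrix, of size larger by at most one [17, 20]. Since $Q^k$ does not depend on the graph and $\deg(\psi)$ is unbounded, the assertion follows.

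Our constructions use highly degenerate systems. We do not know whether the tableau closures remain universal when every feasible basis is required to be nondegenerate.
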